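# Thompson Sampling for Graphical Bandits Without the Graphs: Harmonic Means and the Price of Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian bandits with $K$ actions and side observations, in which the feedback graphs change over time and stay hidden from the learner. Existing regret bounds charge each round its independence number $\beta_t$. We show that unmodified Thompson Sampling pays only the running harmonic mean $\bar\beta_t=t/\sum_{u\le t}\beta_u^{-1}$. If $H$ is the prior entropy of the optimal action, its regret is $O(\sqrt{H\sum_t\bar\beta_t})$ on undirected graphs. On directed graphs it is $O(\sqrt{\Gamma H\sum_t\bar\beta_t})$, where $\Gamma=1+\log\min\{T,\log(15K)\}$. Up to constants these bounds are never larger than those of Liu, Zheng and Shroff (2018), and they can be smaller by a factor of order $\sqrt K$. The factor $\Gamma$ replaces their $\log(KT)$, and no policy can improve its order. A second lower bound, valid for every sequence of independence numbers, shows that harmonic means are the right quantity. We also bound the regret in terms of time-averaged graphs, which can give $O(\sqrt{T\log K})$ even when every $\beta_t$ exceeds $K/2$.

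## 1 Introduction

**Table 1.** Regret bounds up to constants, with $b=\frac1T\sum_t\beta_t$ and $H\le\log K$. The first two rows allow non-stochastic rewards, but need each graph to be disclosed after its round.

| Algorithm | Reference | Graphs | Regret |
|---|---|---|---|
| Exp3-IX | Kocák et al. (2014) | disclosed, directed | $\sqrt{bT\log K\log(KT)}$ |
| $q$-FTRL | Eldowa et al. (2023) | disclosed, undirected | $\sqrt{bT\log(eK/b)}$ |
| Elimination | Cohen et al. (2016) | hidden, directed | $\tilde O(\sqrt{T\max_t\beta_t})$ |
| TS-N | Liu, Zheng and Shroff (2018) | hidden, undirected | $\sqrt{H\sum_t\beta_t}$ |
| TS-U | Liu, Zheng and Shroff (2018) | hidden, directed | $\sqrt{\log(KT)\,H\sum_t\beta_t}$ |
| TS-N | this paper | hidden, undirected | $\sqrt{H\sum_t\bar\beta_t}$ |
| TS-N | this paper | hidden, directed | $\sqrt{\Gamma H\sum_t\bar\beta_t}$ |

In a multi-armed bandit problem, a learner repeatedly picks one of $K$ actions and tries to earn almost as much as the best one. In a graphical bandit, the action picked in round $t$ also reveals the rewards of its out-neighbors in a graph $G_t$. We study the case in which the learner sees these rewards and nothing else of the graph.

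The supply of side observations can be very uneven. A marketer, for instance, may be able to survey customers on some days and not on others. Suppose that $G_t$ is complete in odd rounds and empty in even rounds. The average independence number is then about $K/2$, so the earlier bounds in Table 1 promise no gain over plain bandit feedback. Against non-stochastic rewards this is unavoidable, since an adversary can make all rewards equal in the odd rounds. With stochastic rewards, however, whatever is learned in an informative round remains useful afterwards.

We quantify this effect for TS-N, the original Thompson Sampling algorithm updated with all observations. Our contributions are as follows.

- We prove an information inequality that relates the regret in one round to an entire window of earlier rounds (Proposition 1). It gives regret at most $6\sqrt{H\sum_t\bar\beta_t}$ in the undirected setting (Corollary 1).
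- In the directed setting, we prove the bound $O(\sqrt{\Gamma H\sum_t\bar\beta_t})$ without forced exploration (Theorem 2). The factor $\Gamma$, which is at most doubly logarithmic in $K$, is necessary even for a fixed and known graph (Theorem 3).
- For worst-case priors, we give upper and lower bounds for every sequence of independence numbers (Theorems 4 and 5). They agree up to constants for nondecreasing sequences and, over long horizons, for periodic ones. They always agree within $O(\log K)$. Theorem 4 also shows that TS-N combines the information in graphs that are individually poor.

### 1.1 Related Work

Feedback graphs were introduced by Mannor and Shamir (2011) for non-stochastic rewards, and studied further by Kocák et al. (2014) and Alon et al. (2017). Eldowa et al. (2023) obtained the undirected rate in Table 1. Chen et al. (2024) proved a matching lower bound for fixed unions of cliques. For a fixed directed graph, Zimmert and Lattimore (2019) obtained $O(\sqrt{bT\log^3K})$. All of these algorithms use the graph.

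For stochastic rewards and hidden graphs, Cohen et al. (2016) gave an elimination algorithm. Tossou et al. (2017) and Liu, Buccapatnam and Shroff (2018) bounded the Bayesian regret of TS-N by clique cover numbers, using the information ratio of Russo and Van Roy (2016). The closest work is Liu, Zheng and Shroff (2018). They replaced clique covers by independence numbers, and added uniform exploration (TS-U) to handle directed graphs. Lykouris et al. (2020) proved frequentist gap-dependent bounds for TS-N on a fixed undirected graph. Esposito et al. (2022) gave bounds in terms of edge probabilities when the graphs are i.i.d. with independent edges. Our bound for time-averaged graphs needs no randomness in the graphs.

Our proofs borrow several tools:

- Probability matching with empirical estimates comes from Russo and Van Roy (2014) and Bubeck and Liu (2013).
- Bounding selection bias by mutual information comes from Russo and Zou (2016).
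- The exponential moment bound for importance-weighted losses is standard in the analysis of exponential weights.
- Setting aside rarely observed actions resembles the freezing technique of Lykouris et al. (2018).
- Turán-type inequalities were applied to hidden graphs by Cohen et al. (2016).

## 2 Problem Formulation

### 2.1 Stochastic Bandit Model

The action set is $\mathcal K=\{1,\dots,K\}$, with $K\ge2$. A distribution $p^*$ on $[0,1]^K$ is drawn from a known prior. Given $p^*$, the reward vectors $Y_1,Y_2,\dots$ are i.i.d. with law $p^*$. Their coordinates may be dependent.

Let $\ell(a)=1-\mathbb E[Y_{t,a}\mid p^*]$ be the mean loss of action $a$, and let $A^*$ be the smallest minimizer of $\ell$. If $A_t$ is played in round $t$, the Bayesian regret is
$$\mathbb E[R(T)]=\sum_{t=1}^Tr_t,\qquad r_t=\mathbb E[\ell(A_t)-\ell(A^*)].$$
Logarithms are natural, and $c,C$ denote positive universal constants.

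### 2.2 Graph Feedback Model

The graphs $G_1,G_2,\dots$ are arbitrary and fixed in advance. We identify each with its adjacency matrix and assume $G_t(a,a)=1$. In round $t$ the learner observes the pairs $(a,Y_{t,a})$ with $G_t(A_t,a)=1$.

The independence number $\beta_0(G)$ is the size of a largest set with no arc between distinct members. The number $mas(G)$ is the size of a largest set inducing no directed cycle other than loops. We write $\beta_t=\beta_0(G_t)$.

**Definition 1.** The *running harmonic means* of a positive sequence $(\gamma_t)$ are $\bar\gamma_t=t/\sum_{u\le t}\gamma_u^{-1}$.

A classical form of Hardy's inequality, whose proof is recalled in Appendix B, states that
$$\sum_{t\le T}\bar\gamma_t\le2\sum_{t\le T}\gamma_t.\tag{1}$$

### 2.3 Thompson Sampling

Let $\mathcal F_t$ be generated by the history before round $t$, and let $\mathcal F_t^+=\mathcal F_t\vee\sigma(p^*)$. Put $\alpha_t(a)=\mathbb P(A^*=a\mid\mathcal F_t)$. TS-N draws $A_t$ from $\alpha_t$ with fresh randomness. It needs neither the graphs nor the horizon. For every nonnegative $\mathcal F_t$-measurable function $f$ on $\mathcal K$,
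$$\mathbb Ef(A_t)=\mathbb Ef(A^*).\tag{2}$$

The expected posterior entropy $h_t=-\mathbb E\log\alpha_t(A^*)$ is nonincreasing, and $H=h_1$. The probability of observing $a$ in round $t$ is
$$q_t(a)=\sum_{a'}\alpha_t(a')G_t(a',a)\ge\alpha_t(a).$$
With the convention $0/0=0$, let $Q_t=\sum_a\alpha_t(a)/q_t(a)$. Then $1\le Q_t\le K$ and $\mathbb EQ_t=\mathbb E[1/q_t(A^*)]$.

## 3 Thompson Sampling over Windows of Rounds

The information ratio compares the regret in a round with the information gained in that same round. Our first result compares it with the information gained in any window that precedes it.

**Proposition 1.** *Fix $1\le s\le t$ and deterministic weights $w_s,\dots,w_t\ge0$ that sum to one. Let $\chi_u(a)\in\{0,1\}$ be $\mathcal F_u$-measurable and equal to zero whenever $q_u(a)=0$. Define*
$$V=\sum_{u=s}^tw_u^2\,\mathbb E\frac{\chi_u(A^*)}{q_u(A^*)},\qquad \rho(a)=1-\sum_{u=s}^tw_u\chi_u(a).$$
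*Then TS-N satisfies*
$$r_{t+1}\le\sqrt{2V(h_s-h_{t+1})}+\mathbb E\big[\rho(A_{t+1})\ell(A_{t+1})-\rho(A^*)\ell(A^*)\big].$$

The weights belong only to the analysis, so they may depend on the hidden graphs. Giving more weight to informative rounds leads to the following bound.

**Theorem 1.** *For any numbers $\gamma_t\ge\mathbb EQ_t$, TS-N satisfies*
$$r_{t+1}\le\sqrt{2H\bar\gamma_t/t}\quad\text{for all }t\ge1,\qquad \mathbb E[R(T)]\le6\sqrt{H\sum_{t=1}^T\bar\gamma_t}.$$

The quantity $Q_t$ is controlled by a known graph inequality.

**Lemma 1** (Mannor and Shamir, 2011; Alon et al., 2017). *For any distribution $\alpha_t$, we have $Q_t\le mas(G_t)$. If $G_t$ is undirected, then $Q_t\le\beta_t$.*

**Corollary 1.** *In the undirected setting, TS-N satisfies*
$$\mathbb E[R(T)]\le6\sqrt{H\sum_{t=1}^T\bar\beta_t}.$$
*In the directed setting, the same bound holds with the running harmonic means of $mas(G_t)$.*

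By (1), Theorem 1 implies the bound $\sqrt{\frac12H\sum_t\mathbb EQ_t}$ of Liu, Zheng and Shroff up to a factor of 12. In the alternating example of Section 1 we have $\bar\beta_t\le2$, so the guarantee improves from $O(\sqrt{KHT})$ to $O(\sqrt{HT})$.

## 4 Thompson Sampling with Directed Graphs

On a directed graph, $Q_t$ can be of order $K$ even if $\beta_t=1$. We therefore use $\chi_u$ to remove rarely observed actions from the first term of Proposition 1, and control the second term by counting observations. Both steps rest on the next lemma.

**Lemma 2** (Motzkin and Straus, 1965). *For an undirected graph $G$ with all self-loops and any vector $v\ge0$, we have $v^\top Gv\ge\|v\|_1^2/\beta_0(G)$.*

If $G$ is directed, then $G+G^\top$ dominates the adjacency matrix of the underlying undirected graph entrywise. Hence
$$v^\top Gv\ge\frac{\|v\|_1^2}{2\beta_0(G)}\qquad(v\ge0).\tag{3}$$

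**Theorem 2.** *Let $\Gamma=1+\log\min\{T,\log(15K)\}$. For every prior and every sequence of directed graphs, TS-N satisfies*
$$\mathbb E[R(T)]\le110\sqrt{\Gamma H\sum_{t=1}^T\bar\beta_t}.$$

Compared with the guarantee for TS-U, this bound has $\bar\beta_t$ in place of $\beta_t$ and $\Gamma$ in place of $\log(KT)$, and it requires no change to the algorithm. The remaining factor $\Gamma$ cannot be reduced.

**Theorem 3.** *For all $K\ge32$ and $T\ge16$, there are a fixed directed graph with independence number one and a prior with $H>0$ such that every policy, even one that knows the graph, has*
$$\mathbb E[R(T)]\ge c\sqrt{\Gamma HT}.$$

Thus, as a function of $K$ and $T$, the price of direction in entropy bounds is of order exactly $\sqrt\Gamma$.

## 5 Thompson Sampling with Worst-Case Priors

We next give bounds that do not involve the prior. Define
$$\psi(t)=\min\Big\{t,\ \sqrt{t\bar\beta_t\log(eK/\bar\beta_t)}\Big\}.$$
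Independence numbers cannot express that different rounds may cover different actions. The following condition on time-averaged graphs can.

**Definition 2.** Let $L\ge1$ be an integer and $1\le\kappa\le K$. A graph sequence is *$(L,\kappa)$-dense* if
$$\frac1L\sum_{u=(j-1)L+1}^{jL}p^\top G_up\ge\frac1\kappa$$
for every distribution $p$ on $\mathcal K$ and every $j\ge1$ with $jL\le T$.

**Theorem 4.** *For every prior and every sequence of directed graphs, TS-N satisfies*
$$\mathbb E[R(T)]\le C\sum_{j\ge0:\,2^j\le T}\psi(2^j).\tag{4}$$
*If the sequence is $(L,\kappa)$-dense, then also*
$$\mathbb E[R(T)]\le C\Big(\sqrt{\kappa T\log(eK/\kappa)}+L\log K\Big).\tag{5}$$

To illustrate (5), split an even number $K\ge4$ of actions into two halves. In odd rounds, let the first half be a clique and the other actions isolated. In even rounds, exchange the roles. Every $\beta_t$ equals $K/2+1$, but the sequence is $(2,4)$-dense, so the regret is $O(\sqrt{T\log K})$.

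When only the independence numbers are specified, their harmonic means cannot be avoided.

**Theorem 5.** *For any integers $\beta_1,\dots,\beta_T\in[1,K]$, there are undirected graphs with these independence numbers and a prior such that every policy, even one that knows all the graphs, has*
$$\mathbb E[R(T)]\ge c\max_{t\le T}\psi(t).$$

**Remark 1.** The bound (4) compares with Theorem 5 as follows.

- If $(\beta_t)$ is nondecreasing, so is $\psi(t)/\sqrt t$. Both bounds are then of order $\psi(T)$.
- If $(\beta_t)$ has period $L$ and $T\ge L^2$, both are again of order $\psi(T)$. Indeed, for $t\ge L$ the mean $\bar\beta_t$ is within a factor of two of $\bar\beta_L$, and the earlier terms of (4) total at most $2L\le2\psi(T)$.
- For arbitrary sequences, the ratio is $O(\log K)$. Since $\psi(t)\le\sqrt{Kt}$, the terms with $2^j\le T/K$ total $O(\sqrt T)=O(\psi(T))$, and only $O(\log K)$ terms remain.

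## 6 Conclusion

The Bayesian regret of Thompson Sampling on hidden graphs is controlled by the running harmonic means of their independence numbers. In the entropy bound, directed graphs cost a further factor $\sqrt\Gamma$, and this cost is necessary. For irregular sequences of independence numbers, a gap of at most $O(\log K)$ remains between our worst-case bounds. Our proofs also need a correct prior and graphs fixed in advance. They do not give frequentist guarantees or cover graphs that react to the learner.

## A Proof of Proposition 1

Write $A=A_{t+1}$. With sums over $s\le u\le t$, define
$$Z_u(a)=\frac{\chi_u(a)G_u(A_u,a)(1-Y_{u,a})}{q_u(a)},\qquad U(a)=\sum_uw_u\big(\chi_u(a)\ell(a)-Z_u(a)\big).$$
The variable $Z_u(a)$ is nonnegative and $\mathcal F_{u+1}$-measurable, and
$$\mathbb E[Z_u(a)\mid\mathcal F_u^+]=\chi_u(a)\ell(a),\qquad \mathbb E[Z_u(a)^2\mid\mathcal F_u^+]\le\frac{\chi_u(a)}{q_u(a)}.\tag{6}$$
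Since $A^*$ is $\mathcal F_u^+$-measurable, $\mathbb EU(A^*)=0$. By (2), $\mathbb EZ_u(A)=\mathbb EZ_u(A^*)\le1$. The identity $\ell=U+\sum_uw_uZ_u+\rho\ell$ therefore gives
$$r_{t+1}=\mathbb EU(A)+\mathbb E[\rho(A)\ell(A)-\rho(A^*)\ell(A^*)].$$

It remains to bound $\mathbb EU(A)$. For $\eta>0$, let
$$W(a)=\exp\Big(\eta U(a)-\frac{\eta^2}2\sum_uw_u^2\frac{\chi_u(a)}{q_u(a)}\Big).$$
For $z\ge0$ we have $e^{-z}\le1-z+z^2/2$. Together with (6) and $1+z\le e^z$, this shows that the factor of $W(a)$ belonging to round $u$ has mean at most one given $\mathcal F_u^+$. Hence $\mathbb E[W(a)\mid\mathcal F_s^+]\le1$. As $A$ has law $\alpha_{t+1}$ given $\mathcal F_{t+1}^+$,
$$\mathbb E\Big[W(A)\frac{\alpha_s(A)}{\alpha_{t+1}(A)}\Big]\le\mathbb E\sum_a\alpha_s(a)W(a)\le1.$$
By (2), $\alpha_s(A)>0$ almost surely. Consequently,
$$\eta\,\mathbb EU(A)-\frac{\eta^2V}2\overset{(a)}=\mathbb E\log W(A)\overset{(b)}\le\mathbb E\log\frac{\alpha_{t+1}(A)}{\alpha_s(A)}\overset{(c)}=h_s-h_{t+1}.$$
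Here (a) and (c) use (2), and (b) is Jensen's inequality applied to the previous display. Optimizing over $\eta$ gives $\mathbb EU(A)\le\sqrt{2V(h_s-h_{t+1})}$. ∎

## B Proof of Theorem 1

The following lemma shares the entropy budget among windows.

**Lemma 3.** *For a positive sequence $(\gamma_t)$, let*
$$x_t=\min_{1\le s\le t}\sqrt{\frac{h_s-h_{t+1}}{\sum_{u=s}^t\gamma_u^{-1}}}.$$
*Then $\sum_{t<T}x_t\le4\sqrt{H\sum_{t<T}\bar\gamma_t}$.*

*Proof.* Put $\sigma_t=\sum_{u\le t}\gamma_u^{-1}$. For $j\in\mathbb Z$, let
$$\mathcal T_j=\{1\le t<T:2^j\le\sigma_t<2^{j+1}\},\qquad I_j=\sum_{u\in\mathcal T_{j-1}\cup\mathcal T_j}(h_u-h_{u+1}).$$
Then $\sum_jI_j\le2H$.

For $t\in\mathcal T_j$, take the first $s$ with $\sigma_s\ge2^{j-1}$. The window $[s,t]$ lies in $\mathcal T_{j-1}\cup\mathcal T_j$, and $\sigma_t-\sigma_{s-1}>2^{j-1}$. Thus $x_t^2\le2^{1-j}I_j$. Moreover,
$$\sum_{t\in\mathcal T_j}\bar\gamma_t\ge2^{-j-1}\sum_{t\in\mathcal T_j}t\ge2^{-j-2}|\mathcal T_j|^2.$$
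It follows that $\sum_{t\in\mathcal T_j}x_t\le\sqrt{8I_j\sum_{t\in\mathcal T_j}\bar\gamma_t}$. Summing over $j$ with the Cauchy–Schwarz inequality proves the lemma. ∎

Apply Proposition 1 with $\chi_u(a)=\mathbf 1\{q_u(a)>0\}$ and $w_u$ proportional to $\gamma_u^{-1}$. Then $V\le1/\sum_{u=s}^t\gamma_u^{-1}$. Also $\rho(A^*)=0$ almost surely, so $\rho(A_{t+1})=0$ almost surely by (2). Hence $r_{t+1}\le\sqrt2\,x_t$, and the choice $s=1$ gives the first claim.

For the first round,
$$r_1\le\mathbb P(A_1\ne A^*)=\mathbb E[1-\alpha_1(A^*)]\le\min\{1,H\}\le\sqrt H.\tag{7}$$
Lemma 3, the Cauchy–Schwarz inequality and $\bar\gamma_T\ge1$ now give
$$\mathbb E[R(T)]\le\sqrt H+\sqrt{32H\sum_{t<T}\bar\gamma_t}\le\sqrt{33H\sum_{t\le T}\bar\gamma_t}.\qquad∎$$

*Proof of (1).* By Cauchy–Schwarz, $(t(t+1)/2)^2\le\sigma_t\sum_{u\le t}u^2\gamma_u$. Therefore
$$\bar\gamma_t\le\frac4{t(t+1)^2}\sum_{u\le t}u^2\gamma_u\le2\Big(\frac1{t^2}-\frac1{(t+1)^2}\Big)\sum_{u\le t}u^2\gamma_u.$$
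Sum over $t$ and exchange the order of summation. ∎

## C Bounds on Observation Counts

Let $N_t(a)=\sum_{u\le t}G_u(A_u,a)$. Let $\hat\ell_t(a)$ be the average loss observed for $a$ in rounds $1,\dots,t$, or zero if $N_t(a)=0$. Put
$$X_t(a)=|\hat\ell_t(a)-\ell(a)|,\qquad S_t=\sum_{u\le t}\beta_u^{-1}.$$

Let $a$ be either a fixed action or $A^*$. By Hoeffding's lemma, for $x>0$ the two processes
$$\exp\big(\pm4xN_t(a)(\hat\ell_t(a)-\ell(a))-2x^2N_t(a)\big)$$
are supermartingales for $(\mathcal F_{t+1}^+)$. Ville's inequality gives, for $n>0$,
$$\mathbb P\big(\exists t:\ N_t(a)\ge n,\ X_t(a)>x\big)\le2e^{-2nx^2}.\tag{8}$$

**Lemma 4.** *Under TS-N, the inequality*
$$\mathbb P\big(N_t(A^*)<0.3yS-\log(1/y)\big)\le y\qquad\text{for all }y_0<y\le1\tag{9}$$
*holds in each of the following cases:*

1. *$S=S_t$ and $y_0=0$.*
2. *The sequence is $(L,\kappa)$-dense, $t=mL\le T$ for an integer $m\ge1$, $S=t/(4\kappa)$ and $y_0=Ke^{-m/28}$.*

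*Proof.* Let $B$ be any event with probability $P>y_0$. We first show that
$$\mathbb E\Big[\mathbf 1_B\sum_{u\le t}q_u(A^*)\Big]\ge\frac{P^2S}2.\tag{10}$$
Define the martingale $v_u(a)=\mathbb P(A^*=a,\,B\mid\mathcal F_u)$. It satisfies $0\le v_u\le\alpha_u$ and $\mathbb E\|v_u\|_1=P$. Hence
$$\mathbb E[\mathbf 1_Bq_u(A^*)]=\mathbb E[\alpha_u^\top G_uv_u]\ge\mathbb E[v_u^\top G_uv_u].$$
In case 1, (10) follows from (3) and Jensen's inequality.

In case 2, consider the $j$th block of $L$ rounds, with first round $s$ and last round $s'$. Define
$$\underline v(a)=\min_{s\le u\le s'}v_u(a),\qquad d_j=\mathbb E\sum_av_s(a)\mathbf 1\{\underline v(a)\le v_s(a)/2\}.$$
Then $\mathbb E\|\underline v\|_1\ge(P-d_j)/2\ge0$. Since $v_u\ge\underline v$ throughout the block, density gives
$$\sum_{u=s}^{s'}\mathbb E[v_u^\top G_uv_u]\ge\frac L\kappa\mathbb E\|\underline v\|_1^2\ge\frac L{4\kappa}(P^2-2Pd_j).\tag{11}$$

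To bound $d_j$, let $\Phi_u=\mathbb E\sum_av_u(a)\log v_u(a)$. By convexity, $\Phi_u$ is nondecreasing and lies in $[-P\log(K/P),0]$. Let $\tau_a$ be the first round of the block with $v_u(a)\le v_s(a)/2$, or $s'$ if there is none. The function $g(z)=z\log z-z+1$ is nonnegative and exceeds $1/7$ on $[0,1/2]$. Optional stopping yields
$$\Phi_{s'}-\Phi_s\ge\mathbb E\sum_{a:\,v_s(a)>0}v_s(a)\,g\Big(\frac{v_{\tau_a}(a)}{v_s(a)}\Big)\ge\frac{d_j}7.$$
Thus $\sum_jd_j\le7P\log(K/P)\le Pm/4$. Summing (11) over the $m$ blocks proves (10).

Now put $\omega=1-1/e$. Since $\mathbb E[e^{-G_u(A_u,A^*)}\mid\mathcal F_u^+]\le e^{-\omega q_u(A^*)}$,
$$\mathbb E\exp\Big(\omega\sum_{u\le t}q_u(A^*)-N_t(A^*)\Big)\le1.$$
Conditioning on $B$ and using Jensen's inequality and (10), we obtain
$$\mathbb E[N_t(A^*)\mid B]\ge0.3PS-\log(1/P).$$
The right side increases with $P$. If the event in (9) had probability greater than $y$, taking it as $B$ would give a contradiction. ∎

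**Lemma 5.** *Let $X\in[0,1]$ and $N\ge0$ be random variables, and let $D\ge1$. Suppose that (9) holds with $N$ in place of $N_t(A^*)$, and that*
$$\mathbb P(N\ge n,\,X>x)\le2De^{-2nx^2}\qquad\text{for }n>0,\ S^{-1/2}\le x<1.\tag{12}$$
*Then for $0<\theta\le1/2$ and every random variable $\xi\in[0,1]$ with $\mathbb E\xi\le2\theta$,*
$$\mathbb E[\xi X]\le2y_0+9\sqrt{\theta\log(15D/\theta)/S}.$$

*Proof.* Let $x(y)=\sqrt{5\log(2D/y)/(yS)}$. We claim that $\mathbb P(X>x(y))\le2y$ for $y_0<y\le1$. This is clear if $x(y)\ge1$. Otherwise $\log(1/y)\le0.2yS$, so (9) gives $\mathbb P(N<0.1yS)\le y$. Applying (12) with $n=0.1yS$ bounds the remaining probability by $y$.

Let $X^*(z)=\inf\{x\ge0:\mathbb P(X>x)\le z\}$. Then
$$\mathbb E[\xi X]\le\int_0^1\min\{2\theta,\mathbb P(X>x)\}\,dx=2\int_0^\theta X^*(2y)\,dy\le2y_0+2\int_0^\theta x(y)\,dy.$$
Under the density $1/(2\sqrt{\theta y})$ on $(0,\theta)$, the mean of $\log(\theta/y)$ is 2. Jensen's inequality therefore gives
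$$\int_0^\theta x(y)\,dy\le2\sqrt{5\theta\log(2e^2D/\theta)/S}.$$
Since $4\sqrt5<9$ and $2e^2<15$, the lemma follows. ∎

## D Proof of Theorem 2

Let $a_0$ maximize $\alpha_1$, and put $\delta=1-\alpha_1(a_0)$. If $\delta=0$ there is no regret, so assume $\delta>0$. Every action has prior mass at most $1-\delta$, and every action other than $a_0$ has mass at most $\delta$. Hence
$$H\ge\delta,\qquad H\ge\delta\log(1/\delta).\tag{13}$$
Write $\Sigma=\sum_{t\le T}\bar\beta_t$, so that $\Sigma\ge T$. Fix $0<\theta\le\delta$. We apply Proposition 1 with
$$\chi_u(a)=\mathbf 1\{q_u(a)>\theta/\beta_u\},\qquad w_u\propto\beta_u^{-1}.$$
For each $t$ we use the window that attains $x_t$ in Lemma 3 with $\gamma=\beta$.

**The first term.** For $z>0$, let $v(a)=\alpha_u(a)\mathbf 1\{q_u(a)\le z\}$. By (3),
$$\frac{\|v\|_1^2}{2\beta_u}\le v^\top G_uv\le\sum_aq_u(a)v(a)\le z\|v\|_1.$$
Therefore
$$\mathbb P(q_u(A^*)\le z)\le2\beta_uz.\tag{14}$$
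The event $A^*=a_0$ contributes at most one to $\mathbb E[\chi_u(A^*)/q_u(A^*)]$, because $q_u(a_0)\ge\alpha_u(a_0)$. Integrating the tail on the complementary event gives
$$\mathbb E\frac{\chi_u(A^*)}{q_u(A^*)}\le1+\int_0^{\beta_u/\theta}\min\Big\{\delta,\frac{2\beta_u}z\Big\}dz\le2\beta_u\Big(1+\log\frac\delta\theta\Big),$$
where the integral is split at $z=\beta_u/\delta$. So the first term of Proposition 1 is at most $2x_t\sqrt{1+\log(\delta/\theta)}$.

Call the second term $e_t$. Lemma 3 and (7) yield
$$\mathbb E[R(T)]\le\sqrt H+8\sqrt{(1+\log(\delta/\theta))H\Sigma}+\sum_{t<T}e_t.\tag{15}$$

**The second term.** By (2) and (14), $\mathbb E\rho(A_{t+1})=\mathbb E\rho(A^*)\le2\theta$. Put $\Lambda=\log(15K)$.

If $T\le\Lambda$, choose $\theta=\delta/T$. Then $\sum_te_t\le2\delta\le2\sqrt H$, and (15) is at most $11\sqrt{\Gamma H\Sigma}$.

If $T>\Lambda$, choose $\theta=\delta/\Lambda^2\le1/2$. Then
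$$e_t\overset{(a)}\le\mathbb E[\rho(A_{t+1})X_t(A_{t+1})]+\mathbb E[\rho(A^*)X_t(A^*)]\overset{(b)}\le18\sqrt{\frac{\theta\log(15K/\theta)}{S_t}}\overset{(c)}\le18\sqrt{\frac{3H}{\Lambda S_t}}.$$

- Step (a) applies (2) to $\rho\hat\ell_t$.
- Step (b) applies Lemma 5 to each summand, with $S=S_t$, $y_0=0$ and $D=K$. Condition (9) follows from Lemma 4, since $N_t(A_{t+1})$ and $N_t(A^*)$ have the same law by (2). Condition (12) follows from (8) and a union bound.
- Step (c) uses (13), which gives $\theta\log(15K/\theta)\le H(\Lambda+2\log\Lambda+1)/\Lambda^2\le3H/\Lambda$.

Finally, split the sum over $t$ at $T/K$. Using $\bar\beta_t\le K$ on the first part and Cauchy–Schwarz on the second,
$$\sum_{t\le T}S_t^{-1/2}=\sum_{t\le T}\sqrt{\bar\beta_t/t}\le2\sqrt T+\sqrt{(1+\log K)\Sigma}\le3\sqrt{\Lambda\Sigma}.$$
Thus $\sum_te_t\le94\sqrt{H\Sigma}$. Since $1+\log(\delta/\theta)\le2\Gamma$, the bound (15) is at most $(95+8\sqrt2)\sqrt{\Gamma H\Sigma}$. ∎

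## E Proof of Theorem 3

Both lower bounds use independent Bernoulli rewards and the second-moment method for mixtures. We generate observations from independent stacks, so that the $i$th observation of action $a$ is the $i$th entry of stack $a$. Consider an event of the history on which at most $n$ entries of stack $a$ have been read. It does not depend on the later entries. Its probability after a change in the mean of $a$ is therefore obtained by weighting with the likelihood ratio of the first $n$ entries.

**Construction.** Let
$$J=\big\lfloor\log_4\min\{\log_2K-1,\sqrt T\}\big\rfloor.$$
Then $J\ge1$ and $J\ge c\Gamma$. For $1\le j\le J$, put
$$m_j=2^{4^j},\qquad\epsilon_j=\frac{4^j}{6\sqrt T}\le\frac16.$$
Group $0$ consists of one action, and group $j\ge1$ contains $m_j$ *candidate* actions. This uses at most $2^{4^J+1}\le K$ actions. Any others join group $J$ as non-candidates. An action in group $j$ reveals all of groups $0,\dots,j$, so the independence number is one.

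Under the null law $\mathbb P_0$, group $0$ has mean $1/2$ and each action of group $j\ge1$ has mean $1/2-\epsilon_j$. Under $\mathbb P_j$, one uniformly chosen candidate of group $j$ has its mean raised to $1/2+\epsilon_j$. The prior selects $\mathbb P_j$ with probability $4^{-j}$, and the null with the remaining probability, which is at least $2/3$. The selected index has entropy at most $1/e+\frac49\log4<1$. Hence
$$0<H\le1+\sum_j4^{-j}\log m_j\le2J.$$

**Indistinguishability.** Let $M_j$ count the plays in groups $j,\dots,J$, and let $B_j=\{M_j\le4^{-j}T\}$. On $B_j$, each stack of group $j$ is read at most $n_j=\lfloor4^{-j}T\rfloor$ times.

For a candidate $a$ in this group, let $\lambda_a$ be the likelihood ratio of its first $n_j$ entries. Under $\mathbb P_0$ these ratios are independent with mean one, and
$$\mathbb E_0\lambda_a^2=\Big(1+\frac{4\epsilon_j^2}{1/4-\epsilon_j^2}\Big)^{n_j}\le e^{18n_j\epsilon_j^2}\le e^{4^j/2}\le m_j.$$
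Their average $\bar\lambda$ has variance at most one, so
$$\mathbb P_j(B_j)=\mathbb E_0[\bar\lambda\mathbf 1_{B_j}]\ge\mathbb P_0(B_j)-\tfrac12\mathbb E_0|\bar\lambda-1|\ge\mathbb P_0(B_j)-\tfrac12.$$

**Regret.** With $\epsilon_0=0$, the regret under the null is
$$\sum_{j=1}^J(\epsilon_j-\epsilon_{j-1})\mathbb E_0M_j\ge\sum_{j=1}^J\tfrac34\epsilon_j4^{-j}T\,\mathbb P_0(B_j^c).$$
Under $\mathbb P_j$, the event $B_j$ forces at least $3T/4$ plays with gap at least $\epsilon_j$. Since $\frac34\epsilon_j4^{-j}T=\sqrt T/8$,
$$\mathbb E[R(T)]\ge\frac{\sqrt T}8\sum_{j=1}^J\Big(\tfrac23\mathbb P_0(B_j^c)+\mathbb P_j(B_j)\Big)\ge\frac{J\sqrt T}{24}.$$
The theorem follows from $J\ge H/2$ and $J\ge c\Gamma$. ∎

## F Proof of Theorem 4

Extend the graph sequence arbitrarily beyond $T$. Suppose that (9) holds at round $M$ with parameters $(S,y_0)$, and that $D=4KS/M\ge1$. Let $\tau$ be uniform on $\{M,\dots,2M-1\}$ and independent of everything else. By (2),
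$$\frac1M\sum_{t=M+1}^{2M}r_t\le\mathbb EX_\tau(A_{\tau+1})+\mathbb EX_\tau(A^*).$$

We check the hypotheses of Lemma 5 for $(X,N)=(X_\tau(A),N_\tau(A))$, where $A$ is $A_{\tau+1}$ or $A^*$. Condition (9) holds because $N_\tau(A)\ge N_M(A)$, and the latter has the law of $N_M(A^*)$. For $A^*$, condition (12) follows from (8).

For $A_{\tau+1}$, recall that playing an action also observes it. Each pair $(a,k)$ therefore occurs at most once as $(A_{t+1},N_t(A_{t+1}))$. By (8), for $S^{-1/2}\le x<1$,
$$\mathbb P(N\ge n,X>x)\le\frac KM\sum_{k\ge n}2e^{-2kx^2}\le\frac{2K}M\Big(1+\frac1{2x^2}\Big)e^{-2nx^2}\le2De^{-2nx^2}.$$
Lemma 5 with $\xi=1$ and $\theta=1/2$ now gives
$$\sum_{t=M+1}^{2M}r_t\le M\min\Big\{1,\ 4y_0+13\sqrt{\log(30D)/S}\Big\}.\tag{16}$$

To prove (4), take $M=2^j<T$ and use case 1 of Lemma 4. Then $S=M/\bar\beta_M$, $y_0=0$ and $D=4K/\bar\beta_M$, so (16) is at most $C\psi(M)$. Sum over $j$ and add $r_1\le1=\psi(1)$.

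To prove (5), take $M=2^jL<T$ and use case 2. Then $S=M/(4\kappa)$ and $D=K/\kappa$. The first $L$ rounds cost at most $L$, so
$$\mathbb E[R(T)]\le L+L\sum_{j\ge0}2^j\min\{1,4Ke^{-2^j/28}\}+26\sum_{j\ge0:\,2^jL<T}\sqrt{2^jL\kappa\log(30K/\kappa)}.$$
The first sum is $O(\log K)$, as one sees by splitting it at $2^j=56\log(4K)$. The second is geometric and is $O(\sqrt{\kappa T\log(eK/\kappa)})$. ∎

## G Proof of Theorem 5

**Construction.** Let $k$ be the largest power of two not exceeding $K$, and call actions $1,\dots,k$ candidates. Let $d_u$ be the largest power of two not exceeding $\beta_u$. In round $u$, divide the candidates into $d_u$ equal consecutive intervals and make each a clique. Add all non-candidates to the first clique.

It suffices to prove the bound for these graphs. Splitting cliques then raises the independence number to exactly $\beta_u$, and this only removes observations.

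Fix $t$ maximizing $\psi$, and put $S=t/\bar\beta_t$. Let $m$ be the largest power of two with $m^2\le K/\bar\beta_t$, and set
$$\epsilon=\min\Big\{\frac12,\sqrt{\frac{\log(1+m/100)}{128S}}\Big\}.$$
Under $\mathbb P_0$ all means are $1/2$. Under $\mathbb P_a$ the mean of candidate $a$ is $1/2+\epsilon$ instead. The prior is uniform over the $k$ laws $\mathbb P_a$.

**Counting observations.** Divide the candidates into consecutive *cells* of size $m$. Call round $u$ *coarse* if $k/d_u\ge m$, and *fine* otherwise. A coarse round reveals whole cells, and a fine round reveals at most $m/2$ candidates. Let $N'(a)$ and $N''(a)$ count the coarse and fine observations of $a$ up to round $t$. On every sample path, summing over candidates,
$$\frac1k\sum_aN'(a)\le\sum_{u\le t}\frac1{d_u}\le2S,\qquad\frac1k\sum_aN''(a)\le\frac{tm}{2k}\le\frac Sm.$$
Define
$$B_a^1=\{N'(a)>16S\},\qquad B_a^2=\{N''(a)>16S\},$$
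and let $B_a^3$ be the event that $a$ is played more than $t/2$ times in the first $t$ rounds. The fractions of candidates for which these events occur are at most $1/8$, $1/(16m)$ and $1/k$, respectively.

**Change of measure.** Use the stacks of Appendix E, and let $\lambda_a$ be the likelihood ratio of the first $\lfloor32S\rfloor$ entries of stack $a$. Under $\mathbb P_0$ these ratios are independent, with mean one and variance
$$\sigma^2\le(1+4\epsilon^2)^{32S}-1\le m/100.$$
The event $B_a^1$ is the same for all $a$ in a cell. Averaging $\lambda_a$ within each cell gives
$$\frac1k\sum_a\mathbb E_0[\lambda_a\mathbf 1_{B_a^1}]\le\frac18+\frac\sigma{\sqrt m}\le\frac18+\frac1{10}.$$
For the other two events, Cauchy–Schwarz and $k\ge\max\{2,m\}$ give
$$\frac1k\sum_a\mathbb E_0[\lambda_a\mathbf 1_{B_a^2}]\le\frac1{16m}+\frac\sigma{4\sqrt m}\le\frac1{16}+\frac1{40},$$
$$\frac1k\sum_a\mathbb E_0[\lambda_a\mathbf 1_{B_a^3}]\le\frac1k+\frac\sigma{\sqrt k}\le\frac12+\frac1{10}.$$
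The three bounds sum to less than $11/12$.

Let $F_a$ be the event that none of $B_a^1,B_a^2,B_a^3$ occurs. On $F_a$, at most $\lfloor32S\rfloor$ entries of stack $a$ are read by round $t$. Therefore
$$\frac1k\sum_a\mathbb P_a(F_a)=\frac1k\sum_a\mathbb E_0[\lambda_a\mathbf 1_{F_a}]\ge\frac1{12}.$$
Under $\mathbb P_a$, the event $F_a$ forces at least $t/2$ plays with gap $\epsilon$. Hence $\mathbb E[R(T)]\ge\epsilon t/24$.

Finally, $m\ge\max\{1,\frac12\sqrt{K/\bar\beta_t}\}$ implies $\log(1+m/100)\ge c\log(eK/\bar\beta_t)$. Thus $\epsilon t\ge c\,\psi(t)$, which completes the proof. ∎
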